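# On first-passage times of heteroskedastic processes with long-lasting memory in the variance

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the tails of the first-passage times of the ARCH process with $q_m$-exponential memory, for Gaussian noise and total feedback $0<b<1$. For the stationary process with $1<q_m<2$, the probability that a return to a bounded window of positive length takes more than $n$ steps is asymptotic to a constant times $n^{-\gamma}$. Here $\gamma=\kappa(2q_m-1)/(q_m-1)$, and $\kappa$ is the tail index of the squared variable. The exponent is the same for all such windows, and we give the exact dependence of the constant on the window. The result extends to every non-increasing summable kernel that is asymptotic to a power. By contrast, the decay is exponential for returns above a threshold, and for bounded windows when $q_m\le1$. For uniform memory ($q_m=\infty$) started with an empty past, the first-passage time to a bounded window has a tail of log-normal type, whose constant we compute.

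## 1 Introduction

Records with long-lasting memory are often examined through the waiting times between visits to a given range of values. For exceedances of a threshold, stretched exponential laws have been found in long-range correlated records [3], and $q$-exponential laws have been fitted to financial losses [4]. Rigorous results on related persistence probabilities are available for Gaussian processes [5]. For ARCH processes [6] with a power-law kernel, rigorous work has dealt with existence, covariances and mixing rates [7–9]. We know of no result that identifies the tail of their return times.

Duarte Queirós introduced an ARCH process with a $q_m$-exponential kernel in Ref. [1], and simulated its first-passage times in Ref. [2]. He cut the range of the squared variable at $1,2,5$ and $10$, obtaining regions $S_1,\dots,S_5$. The simulated decay was close to exponential in $S_2,\dots,S_5$, whereas SP500 data gave power laws with a different exponent in each region. Four of these five regions are bounded, which is unusual in work on return intervals. It suggests the question treated here: *for how long can such a process avoid a bounded window, and how does the answer depend on the window and on the memory?*

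For a kernel decaying as $t^{-\beta}$, the answer is a power law with one exponent for all bounded windows. The reason is the following. A burst in which the squared variables add up to $y$ leaves behind a variance $\sigma^2$ of order $yt^{-\beta}$. The chance of landing in a bounded window is of order $1/\sigma$ per step. Avoiding it for $n$ steps thus calls for $\sigma\approx n$, that is, $y\approx n^{\beta+2}$, and such bursts have frequency $y^{-\kappa}=n^{-\kappa(\beta+2)}$. We prove that this mechanism gives the exact asymptotics, including the constant.

Power-law relaxation after a market crash was documented in Ref. [10], and the idea of deriving waiting-time laws from such relaxation appears, for earthquakes, in Ref. [11]. As a tool we need the frequency of large bursts. For finite-dimensional recursions, power tails are due to Kesten [12] and Goldie [13], and large deviations of sums are treated in Refs. [14, 15]. We prove the version needed here, borrowing from Refs. [12, 16] the idea of changing measure by a homogeneous harmonic function.

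Sec. 2 defines the model and states the results. Sec. 3 deals with bursts, and Sec. 4 proves the power law. Sec. 5 treats thresholds and the other kernels of Ref. [2]. Sec. 6 compares the results with the fits reported there.

## 2 The model and its first-passage laws

Let $\omega_t$ be independent standard Gaussian variables, with natural filtration $\mathcal F_t$, and let

$$z_t=\sigma_t\omega_t,\qquad \sigma_t^2=a+\sum_{j\ge1}k_jz_{t-j}^2,\qquad a>0,\quad k_j\ge0,\quad b=\sum_jk_j\in(0,1).\tag{1}$$

In Refs. [1, 2], $k_j$ is proportional to $\exp_{q_m}[-(j-1)/T_m]$, where $T_m>0$, $q_m<2$ and $\exp_q[x]=[1+(1-q)x]_+^{1/(1-q)}$. For $1<q_m<2$ this kernel satisfies the following condition, with $\beta=1/(q_m-1)$:

$$k_j\text{ is non-increasing and }k_j\sim Kj^{-\beta},\qquad K>0,\quad\beta>1.\tag{K}$$

Write $X_t=z_t^2$, $\xi_t=\omega_t^2$ and $A_t=X_1+\dots+X_t$. The stationary solution of Eq. (1) is given by the expansion [7]

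$$X_t=a\sum_{s\le t}G(s,t),\qquad G(s,t)=\sum_{m\ge0}\ \sum_{s=t_0<\dots<t_m=t}\xi_{t_0}\prod_{i=1}^mk_{t_i-t_{i-1}}\xi_{t_i}.\tag{2}$$

Its tail index, and the density of $z_0$ at the origin, are

$$\kappa=\sup\{p:\mathbb EX_0^p<\infty\},\qquad \mu=(2\pi)^{-1/2}\,\mathbb E\sigma_0^{-1}.$$

Under (K) we have $1<\kappa<\infty$. Indeed, Minkowski's inequality gives $\mathbb EX_0^p<\infty$ when $b\|\xi\|_p<1$, which holds for some $p>1$. The paths with unit steps give $\mathbb EX_0^p=\infty$ when $k_1\|\xi\|_p>1$.

A *window* is a bounded Borel set $S\subset\mathbb R$ of values of $z$, with Lebesgue measure $|S|>0$. The first-passage time to a set $S$ and the tail of the return time are

$$\tau=\inf\{t\ge1:z_t\in S\},\qquad \mathcal D_S(n)=\mathbb P(\tau>n\mid z_0\in S).$$

**Theorem 1.** *Consider the stationary process (1) under (K), and put $\gamma=\kappa(\beta+2)$. For every window $S$, as $n\to\infty$,*

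$$\mathbb P(\tau>n)\sim\frac{\mathcal A}{(\mu|S|)^{2\kappa}}\,n^{1-\gamma},\qquad \mathcal D_S(n)\sim\frac{(\gamma-1)\,\mathcal A}{\mathbb P(z_0\in S)\,(\mu|S|)^{2\kappa}}\,n^{-\gamma}.$$

*The constant $\mathcal A\in(0,\infty)$ depends only on the kernel. With $\Lambda$ the burst frequency of Lemma 3,*

$$\mathcal A=\Lambda K^\kappa\,\Gamma(2\kappa+1)\int_0^\infty\Big(\int_0^1(s+v)^{\beta/2}\,dv\Big)^{-2\kappa}ds.$$

Thus the curves $\mathbb P(z_0\in S)\,|S|^{2\kappa}\,\mathcal D_S(n)$ collapse asymptotically onto one power law, whatever the position and shape of the window. The next theorem covers the other cases considered in Ref. [2].

**Theorem 2.** *Let the noise be Gaussian, $a>0$ and $0<b<1$.*

*(i) For the stationary process (1) and $S=\{z:z^2>y\}$ with $y>0$, the ratio $-n^{-1}\ln\mathcal D_S(n)$ stays between two positive constants for large $n$.*

*(ii) The same holds for every window if the kernel is $q_m$-exponential with $q_m\le1$.*

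*(iii) For uniform memory, defined by $\sigma_1^2=a$ and $\sigma_{t+1}^2=a+bA_t/t$, every window satisfies*

$$\ln\mathbb P(\tau>n)\sim-\frac{(3-b)^2}{4b}\,(\ln n)^2.$$

We assume (K) until Sec. 5. Positive constants $c,C$ may depend on $a$, the kernel, $S$ and fixed auxiliary exponents. Other dependence is shown by subscripts.

The mean response is $\mathbb EG(s,t)=u_{t-s}$, where $u=\sum_{m\ge0}k^{*m}$ and $\sum_ju_j=1/(1-b)$. If $m$ steps add up to $j$, one of them is at least $j/m$. Hence $k^{*m}_j\le mb^{m-1}k_{\lceil j/m\rceil}\le Cm^{1+\beta}b^mk_j$, and

$$k_j\le u_j\le(u*u)_j\le Ck_j\qquad(j\ge1).\tag{3}$$

A *forcing* is a non-negative sequence $f=(f_t)_{t\ge1}$. It drives the process

$$\sigma_t^2=f_t+\sum_{1\le s<t}k_{t-s}X_s,\qquad X_t=\sigma_t^2\xi_t=\sum_{s=1}^tf_sG(s,t),$$

whose law we denote by $\mathbb P_f$. Given $\mathcal F_t$, the future is driven by the forcing $f^t_j=f_{t+j}+\sum_{s=1}^tk_{t+j-s}X_s$. With $\theta$ the left shift,

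$$f^{t+1}=\theta f^t+\xi_{t+1}f^t_1\,k.\tag{4}$$

For the stationary process, the forcing at time $t$ is $F^t_j=a+\sum_{i\ge0}k_{j+i}X_{t-i}$. We write $F=F^0$.

## 3 Bursts of activity

The total activity produced by a summable forcing is

$$Y(f)=\sum_{t\ge1}X_t=\sum_{s\ge1}f_sR_s,\qquad R_s=\sum_{t\ge s}G(s,t).$$

The weight of a path in Eq. (2) is unchanged by time reversal. Consequently, for the stationary process,

$$\sum_{s\ge1}f_sX_{1-s}\overset{d}{=}a\,Y(f).\tag{5}$$

In particular, $R=R_1$ has the law of $X_0/a$. Put $\mathbf e=(1,0,0,\dots)$ and

$$U(f)=\mathbb E\,(Y(f)-1)_+ .$$

On $\ell^1_+$, the function $U$ is convex, increasing, superadditive and invariant under the right shift. Also $\mathbb P(Y(f)>1)\le U(2f)$.

### 3.1 Upper bounds

**Lemma 1.** *For every $r>\kappa$ and $f\in\ell^1_+$,*

$$U(f)\le U(\|f\|_1\mathbf e)\le C\|f\|_1^\kappa,\qquad U(f)\le C\big(\|f\|_\kappa^\kappa+\|f\|_1^r\big).\tag{6}$$

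*For the stationary process, and summable weights $w_s\ge0$ that vanish for large positive $s$,*

$$\mathbb P\Big(\sum_sw_sX_s>y\Big)\le C\big(\|w\|_\kappa^\kappa\,y^{-\kappa}+\|w\|_1^r\,y^{-r}\big)\qquad(y>0).\tag{7}$$

*Proof.* Let $\Phi(x)=x^r$ for $x\le1$ and $\Phi(x)=1+r(x-1)$ for $x\ge1$. This function is convex, and $\Phi(2x)\le2^r\Phi(x)$. Since $1<\kappa<r$, a tail bound $\mathbb P(Z>x)\le Cx^{-\kappa}$ implies $\mathbb E\Phi(\lambda Z)\le C\lambda^\kappa$ for all $\lambda>0$.

We first compare a sum with its largest term. For a forcing $f$ and weights $w_t\ge0$, set

$$\tilde w_s=\sum_{t\ge s}u_{t-s}w_t,\qquad m=\sum_s\tilde w_sf_s,\qquad M=\sup_t\tilde w_t\max(X_t,\sigma_t^2).$$

We claim that

$$\mathbb E_f\,\Phi\Big(\sum_tw_tX_t\Big)\le C\,\Phi(m)+C\,\mathbb E_f\Phi(M).\tag{8}$$

By monotone convergence we may take $w$ finitely supported, so that all moments are finite. Let $W=\sum\tilde w_tX_t\ge\sum w_tX_t$ and $\zeta_t=X_t-\sigma_t^2$. We have $X=u*(f+\zeta)$. By Eq. (3), $\mathbb EW\le Cm$, and $W-\mathbb EW$ is a sum of martingale differences bounded by $C\tilde w_t|\zeta_t|$.

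The identity $\tilde w_s=w_s+\sum_{t>s}k_{t-s}\tilde w_t$ gives $\sum\tilde w_t\sigma_t^2\le m+W$. The square function of the martingale is therefore at most

$$C\sqrt{M(m+2W)}\le\varepsilon(m+W)+C_\varepsilon M.$$

The Burkholder–Davis–Gundy inequality [17] states that, for convex $\Phi$ with $\Phi(0)=0$ and $\Phi(2x)\le C\Phi(x)$, the $\Phi$-moment of the maximal function of a martingale is at most a constant times that of its square function. Using $\Phi(\varepsilon x)\le\varepsilon\Phi(x)$, we obtain

$$\mathbb E\Phi(W)\le C\Phi(m)+C\varepsilon\,\mathbb E\Phi(W)+C_\varepsilon\mathbb E\Phi(M).$$

A small $\varepsilon$ gives Eq. (8).

Next let $\psi(x)=\mathbb P_{\mathbf e}(\sigma_t^2\ge x\text{ for some }t)$. At the first such $t$ we have $f^{t-1}\ge x\mathbf e$, so $\psi(xy)\ge\psi(x)\psi(y)$. Since $\sup_t\sigma_t^2\le1+R$, it follows that $\psi(x)^n\le\psi(x^n)\le C_px^{-np}$ for every $0<p<\kappa$. Hence $\psi(x)\le x^{-\kappa}$.

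Now apply Eq. (8) with $f=\mathbf e$ and $w\equiv1/y$, noting that $X_t\le\sigma_{t+1}^2/k_1$. The result is $\mathbb P(R>y)\le Cy^{-\kappa}$. Together with Jensen's inequality, this proves the first part of Eq. (6).

By time reversal, $\sum_{1\le s\le t\le N}f_sG(s,t)$ has the law of $\sum_{t\le N}w_tX_t$ under the constant forcing $1$, with $w_t=f_{N+1-t}$. Under that forcing $X_t$ is stochastically smaller than $R$, and $\mathbb P(\sigma_t^2>x)\le\mathbb P(X_t>x)/\mathbb P(\xi>1)$. Thus $m\le C\|f\|_1$ and, by Young's inequality,

$$\mathbb E\Phi(M)\le C\sum_t\tilde w_t^\kappa\le C\|f\|_\kappa^\kappa.$$

Letting $N\to\infty$ in Eq. (8) proves the second part of Eq. (6). Eq. (7) follows from it and Eq. (5). ∎

### 3.2 The exact frequency

**Lemma 2.** *There is a function $h$ on $\ell^1_+$ which is homogeneous of degree $\kappa$, superadditive and invariant under the right shift, and satisfies $c\|f\|_\kappa^\kappa\le h(f)\le C\|f\|_\kappa^\kappa$. For each fixed $r>\kappa$,*

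$$U(f)/h(f)\to1\quad\text{as }\|f\|_1\to0\text{ subject to }0<\|f\|_1^r\le\|f\|_\kappa^\kappa .$$

*Proof. Step 1: a subsequential limit.* Put $U_\varepsilon(f)=\varepsilon^{-\kappa}U(\varepsilon f)$. Every non-negative convex increasing function $g$ on $\ell^1_+$ satisfies

$$g(f')-g(f)\le\lambda\,g\big(f+|f'-f|/\lambda\big)\qquad(0<\lambda\le1).\tag{9}$$

By Eqs. (6) and (9), the $U_\varepsilon$ are uniformly Lipschitz on bounded subsets of the separable space $\ell^1_+$. Choose $\varepsilon_i\to0$ such that $U_{\varepsilon_i}$ converges pointwise, and call the limit $h$. It is convex, increasing, superadditive and shift invariant, and $h(f)\le C\|f\|_\kappa^\kappa$.

The convergence is uniform on the set $\mathcal M_L$ of non-increasing forcings with $\|f\|_1\le L$. Indeed, $f_j\le L/j$ on $\mathcal M_L$, so this set is totally bounded in $\ell^\kappa$. If $f,f'\in\mathcal M_L$ and $\|f-f'\|_\kappa\le\lambda\le1$, Eqs. (6) and (9) give

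$$|U_\varepsilon(f)-U_\varepsilon(f')|\le C_L\lambda+C_{L,\lambda}\,\varepsilon^{r-\kappa}.$$

For fixed $f$, Hölder's inequality and Eq. (6) give

$$0\le U(\varepsilon f)-\mathbb EU(\varepsilon f^1)\le\varepsilon\,\mathbb E_f[X_1;\,Y(f)>1/\varepsilon]=o(\varepsilon^\kappa),$$

because $X_1$ has all moments. By dominated convergence, $h$ is *harmonic*: $h(f)=\mathbb Eh(f^1)$.

*Step 2: the limit does not vanish.* Let $\varepsilon\le1$ and $0<\|f\|_1\le(1-b)\varepsilon$, and set $T=\inf\{t:A_t>\varepsilon\}$. Then $\sigma_t^2\le\varepsilon$ for $t\le T$, and $\|f^T\|_1\le\|f\|_1+bA_T\le A_T$.

For $v,x\ge0$ we have $\mathbb P(\xi>v+x)\le e^{-x/2}\,\mathbb P(\xi>v)$. Hence, given $T<\infty$, the ratio $A_T/\varepsilon$ is stochastically smaller than a variable $B$ such that $B-1$ is exponential with mean $2$.

Given $\mathcal F_T$, the total activity is $A_T+Y'$, where $Y'$ is the activity produced by $f^T$. By Eq. (6),

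$$0\le\mathbb E[(A_T+Y'-1)_+\mid\mathcal F_T]-U(f^T)\le A_T\,\mathbb P(A_T+Y'>1\mid\mathcal F_T)\le CA_T^{1+\kappa}.$$

Since $Y(f)>1$ forces $T<\infty$,

$$U(f)=\mathbb E[U(f^T);\,T<\infty]+O(\varepsilon^{1+\kappa})\,\mathbb P(T<\infty).\tag{10}$$

We have $\mathbb P(T<\infty)=\mathbb P(Y(f)>\varepsilon)\le U(2f/\varepsilon)$. Taking $f=\varepsilon x\mathbf e/2$ with $x\le1-b$ gives

$$U(\varepsilon x\mathbf e/2)\le\chi(\varepsilon)\,U(x\mathbf e),\qquad\chi(\varepsilon)=\mathbb EU(\varepsilon B\mathbf e)+C\varepsilon^{1+\kappa}.$$

If $\chi(\varepsilon)<(\varepsilon/2)^\kappa$ for some $\varepsilon$, iteration would give $U(x\mathbf e)=O(x^{\kappa'})$ as $x\to0$, with $\kappa'>\kappa$. This contradicts the definition of $\kappa$. So $\chi(\varepsilon)\ge(\varepsilon/2)^\kappa$, and passing to the limit along $\varepsilon=\lambda\varepsilon_i$ yields

$$\lambda^{-\kappa}\,\mathbb Eh(\lambda B\mathbf e)\ge2^{-\kappa}\qquad(\lambda>0).\tag{11}$$

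*Step 3: the limit is homogeneous.* By Eq. (9), the averages $L^{-1}\int_0^Le^{-\kappa s}h(e^sf)\,ds$ have a pointwise subsequential limit $h_0(f)$ as $L\to\infty$. The function $h_0$ is homogeneous of degree $\kappa$. Like $h$, it is convex, increasing, superadditive, shift invariant, harmonic and at most $C\|f\|_\kappa^\kappa$. Eq. (11) gives $h_0(\mathbf e)>0$, and superadditivity gives $h_0(f)\ge h_0(\mathbf e)\|f\|_\kappa^\kappa$.

The ratio $\rho=h/h_0$ is therefore bounded on non-zero forcings. By Eq. (9),

$$|\rho(f)-\rho(f')|\le C\|f-f'\|_\kappa/\|f\|_\kappa.\tag{12}$$

Fix $f\ne0$, and let $\mathbb Q$ be the law of $(\xi_t)_{t\ge1}$ whose density up to time $t$ is $h_0(f^t)/h_0(f)$. Put $N_t=\|f^t\|_1$ and $v_t=f_1^t/N_t$. By Eq. (4),

$$N_{t+1}=N_t\big(1+v_t(b\xi_{t+1}-1)\big).$$

Since $b<1$, there is $\delta>0$ such that $\mathbb E(1+v(b\xi-1))^{\kappa+1}\le1$ for $0\le v\le\delta$. Call a time $t$ *good* if $v_t>\delta$.

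There are infinitely many good times, $\mathbb Q$-almost surely. To see this, fix $m$ and let $H_t$ be the event that $[m,t)$ contains no good time. Then $\mathbb E[N_t^{\kappa+1};H_t]\le\mathbb EN_m^{\kappa+1}$, while $\mathbb EN_t=(1-b)\,\mathbb E\sum_{s>t}X_s\to0$. By Hölder's inequality, $\mathbb Q(H_t)\le C_f\,\mathbb E[N_t^\kappa;H_t]\to0$.

For $\lambda\ge1$, the process $\rho(\lambda f^t)$ is a bounded $\mathbb Q$-martingale. Almost surely it has a limit $\rho_\lambda$, and the conditional variances of its increments tend to zero. At a good time, the conditional $\mathbb Q$-density of $\xi_{t+1}$ relative to its original law is

$$h_0(\theta f^t+yf_1^tk)/h_0(f^t)\ge c\qquad(y\ge1).$$

Fix $x\ge1$. It follows that there are $y_t\in[x,x+1]$ such that $\rho\big(\lambda(\theta f^t+y_tf_1^tk)\big)\to\rho_\lambda$ along good times. At those times $\|\theta f^t\|_\kappa\le f_1^t/\delta$, so Eq. (12) gives

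$$\limsup_{t\text{ good}}\big|\rho(\lambda xf_1^tk)-\rho_\lambda\big|\le C/x.$$

Apply this to the pairs $(\lambda,x)$ and $(1,\lambda x)$, and let $x\to\infty$. We get $\rho_\lambda=\rho_1$, and taking $\mathbb Q$-expectations gives $\rho(\lambda f)=\rho(f)$. Thus $h$ is homogeneous. Its lower bound follows from Eq. (11), as it did for $h_0$.

*Step 4: convergence.* Fix $\varepsilon=\varepsilon_i$, and let $f\to0$ as in the statement. Eq. (6), with exponent $r+1$, shows that eventually $\mathbb P(T<\infty)\le C\varepsilon^{-\kappa}h(f)$. Optional stopping gives $h(f)=\mathbb E[h(f^T);T<\infty]$, because $N_t\le\varepsilon$ on $\{T>t\}$ and $\mathbb EN_t\to0$.

If $A_T\le L\varepsilon$ and $\|f\|_1\le\varepsilon^2$, then $f^T/\varepsilon$ lies within $\ell^1$-distance $\varepsilon$ of $\mathcal M_L$, since the kernel is non-increasing. If $A_T>L\varepsilon$, we use $U(f^T)+h(f^T)\le CA_T^\kappa$. Eq. (10) and the homogeneity of $h$ now give

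$$\limsup_{f\to0}\Big|\frac{U(f)}{h(f)}-1\Big|\le C\sup_{\mathcal M_L}|U_{\varepsilon_i}-h|+C_L\varepsilon_i+C\,\mathbb E[B^\kappa;B>L].$$

Let $i\to\infty$ and then $L\to\infty$. ∎

**Lemma 3.** *There is $\Lambda\in(0,\infty)$, depending only on the kernel, such that for the stationary process, as $m\to\infty$ with $y\ge m^2$,*

$$\mathbb P(A_m>y)\sim\Lambda m\,(a/y)^\kappa,\qquad\mathbb E(A_m-y)_+\sim\frac{y}{\kappa-1}\,\Lambda m\,(a/y)^\kappa.$$

*Proof.* The sequence $h(\mathbf 1_{[1,m]})$ is superadditive and of order $m$. Set $\Lambda=(\kappa-1)\lim_m h(\mathbf 1_{[1,m]})/m$. Lemma 2 applies, with $r=2\kappa+1$, to fixed multiples of $f=(a/y)\mathbf 1_{[1,m]}$. By Eq. (5),

$$\mathbb E(A_m/y-x)_+\big/h(f)\to x^{1-\kappa}\qquad(x>0).$$

The left side is convex in $x$, so its one-sided derivatives converge too. Take $x=1$. ∎

## 4 First-passage times

Fix a window $S$, and let $p_t=\mathbb P(z_t\in S\mid\mathcal F_{t-1})$. Whenever $\sigma_t^2\ge a$,

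$$\frac c{\sigma_t}\le p_t\le\min\Big(1-c,\frac{|S|}{\sigma_t}\Big),\qquad p_t=\frac{|S|}{\sqrt{2\pi}\,\sigma_t}\big(1+O(\sigma_t^{-2})\big).\tag{13}$$

Successive conditioning gives

$$\mathbb E\Big[\mathbf 1_{\{\tau>n\}}\prod_{t=1}^n(1-p_t)^{-1}\Big]=1,\qquad\text{hence}\qquad\mathbb P\Big(\tau>n,\ \sum_{t=1}^np_t\ge x\Big)\le e^{-x}.\tag{14}$$

Eqs. (13) and (14) do not use (K).

Call a finite forcing *admissible* if $f_t=a+\sum_{i\ge0}k_{t+i}x_i$ for some $x_i\ge0$. Each $F^t$ is admissible. An admissible forcing is non-increasing, and (K) and Eq. (3) give

$$f_s\le C(t/s)^\beta f_t\quad(s\le t),\qquad\mathbb E_f\sigma_t^2=\sum_{s=1}^tu_{t-s}f_s\le Cf_t.\tag{15}$$

### 4.1 Long absences are prepared in advance

Put $\pi_n=n^{1-\gamma}$ and $D_n=F_n/n^2$. The variable $D_n$ is known at time $0$. We show that a past with small $D_n$ contributes little to $\mathbb P(\tau>n)$, whatever bursts occur afterwards.

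**Lemma 4.** *For the stationary process and $0<\varepsilon<1$,*

$$\limsup_n\pi_n^{-1}\,\mathbb P(\tau>n,\ D_n\le\varepsilon)\le C\varepsilon.$$

*Proof. Step 1: large activity after time $0$.* Let $m=\lceil n^{7/8}\rceil$ and

$$N=\sum_{t=1}^nF_t+A_m=an+\sum_{s\le m}w_sX_s.$$

Here $w_s=1$ for $1\le s\le m$, and $w_{-i}=\sum_{t=1}^nk_{t+i}\le C(1+i)^{1-\beta}$ for $i\ge0$. We have $\|w\|_1\le2n$. Splitting the sum at $i=m$ gives

$$\|w\|_\kappa^\kappa\le Cm+Cn\,m^{-(\beta-1)(\kappa-1)}\le Cn^{1-2\kappa\eta}$$

for some $\eta\in(0,1)$. For large $n$, Eq. (7) with $r=3\kappa$ yields

$$\mathbb P(N>x)\le Cn^{1-2\kappa\eta}x^{-\kappa}\qquad(x\ge n^{3/2}).$$

Put $y=n^{\beta+2-\eta}$. The variables $X_{m+1},\dots,X_n$ are driven by the first $n-m$ entries of $F^m$, whose sum is at most $N$. Also $A_m\le N$. Eq. (6) therefore gives $\mathbb P(A_n>y\mid\mathcal F_m)\le C\min(1,N/y)^\kappa$. Integrating against the tail of $N$,

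$$\mathbb P(A_n>y,\ N>n^{3/2})\le Cn^{1-2\kappa\eta}y^{-\kappa}\ln n=o(\pi_n).$$

If $N\le n^{3/2}$, then $\sigma_t\le n^{3/4}$ for $1\le t\le m$. By Eqs. (13) and (14), $\mathbb P(\tau>n,\ N\le n^{3/2})\le\exp(-cn^{1/8})$. Hence

$$\mathbb P(\tau>n,\ A_n>y)=o(\pi_n).\tag{16}$$

*Step 2: one block.* Every admissible $f$ satisfies

$$\mathbb P_f(\tau>2\ell)\le Cd,\qquad d=\sqrt{f_\ell}/\ell.\tag{17}$$

Indeed, by Eq. (15) and Markov's inequality, $\sum_{\ell<t\le2\ell}\sigma_t^2\le\ell f_\ell/d$ outside an event of probability at most $Cd$. When this bound holds, Jensen's inequality gives $\sum_{\ell<t\le2\ell}\sigma_t^{-1}\ge d^{-1/2}$. By Eq. (14), $\mathbb P_f(\tau>2\ell)\le Cd+e^{-c/\sqrt d}$, which proves Eq. (17).

*Step 3: several blocks.* Fix an integer $p\ge\max(\kappa+1,\gamma/\eta)$, and let $\ell=\lfloor n/(4p)\rfloor$. If $A_t\le y$, then

$$F^t_\ell\le F_\ell+k_\ell\,y\le Cn^2(D_n+n^{-\eta}).$$

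Applying Eq. (17) to $2p$ consecutive blocks of length $2\ell$ gives

$$\mathbb P(\tau>n,\ A_n\le y\mid\mathcal F_0)\le C(D_n+n^{-\eta})^p.$$

For large $n$, Eq. (7) with $r=\kappa+\beta\kappa$ gives $\mathbb P(D_n>x)\le C\pi_nx^{-\kappa}$ for all $x\ge1/n$. Consequently,

$$\mathbb E\big[(D_n+n^{-\eta})^p;\,D_n\le\varepsilon\big]\le Cn^{-\gamma}+C\pi_n\varepsilon^{p-\kappa}.$$

Together with Eq. (16), this proves the lemma. ∎

### 4.2 Survival during the relaxation

**Lemma 5.** *Let $f^{(n)}$ be admissible, and let $\varphi:[0,1]\to(0,\infty)$ be continuous. Suppose that $n^{-2}f^{(n)}_{\lceil nv\rceil}\to\varphi(v)$ for every $v\in(0,1]$, possibly along a subsequence. Then, along that subsequence,*

$$\mathbb P_{f^{(n)}}(\tau>n)\to e^{-H},\qquad H=\sqrt a\,\mu|S|\int_0^1\varphi(v)^{-1/2}\,dv.$$

*Proof.* Write $f=f^{(n)}$, and let constants depend on $\varphi$. The sequence $V_t=\sum_{s\le t}G(s,t)/\xi_t\ge1$ is the stationary variance divided by $a$. It is ergodic, and $\mathbb EV_t^{-1/2}=\sqrt{2\pi a}\,\mu$. The forced process has $\sigma_t^2=\sum_{s=1}^tf_sG(s,t)/\xi_t$, so

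$$\mathbb E|\sigma_t^2-f_tV_t|\le\sum_{s=1}^tu_{t-s}(f_s-f_t)+f_t\sum_{j\ge t}u_j.$$

Take $t=\lceil nv\rceil$ and $0<\delta<v/2$. The last term is $o(n^2)$. By monotonicity, the convergence to $\varphi$ is uniform on $[\delta,1]$. The terms with $s>\delta n$ therefore add up to $o(n^2)$, by dominated convergence in the variable $t-s$. By Eqs. (3) and (15), the remaining terms add up, for large $n$, to at most

$$C_v\,n^{-\beta}f_{\lceil\delta n\rceil}\sum_{s\ge1}(\lceil\delta n\rceil/s)^\beta\le C_v\,\delta^\beta n^2.$$

As $\delta$ is arbitrary, $n^{-2}\sigma_t^2-\varphi(v)V_t\to0$ in $L^1$.

Both $n^{-2}\sigma_t^2\ge n^{-2}f_n$ and $\varphi(v)V_t$ are bounded away from zero. We may thus take inverse square roots and integrate over $v$. The ergodic theorem and Eq. (13) give $\sum_{t\le n}p_t\to H$ in probability.

Moreover, $p_t\le C/n$ for $t\le n$. Hence $\prod_{t\le n}(1-p_t)^{-1}$ is bounded and tends to $e^H$ in probability. The identity in Eq. (14) completes the proof. ∎

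### 4.3 Proof of Theorem 1

For an integer $J$, divide the last $Jn$ steps of the past into $J^2$ blocks. Define

$$Z_j=n^{-\beta-2}\sum_{(j-1)n/J\le i<jn/J}X_{-i}\quad(1\le j\le J^2),\qquad\Delta_L=n^{-2}\sum_{i\ge Ln}k_iX_{-i}.$$

For fixed $J$, $L\ge1$ and $x>0$, as $n\to\infty$,

$$\mathbb P(Z_j>x)\sim\pi_n\Lambda a^\kappa x^{-\kappa}/J,\tag{18}$$

$$\mathbb P(\text{at least two }Z_j\text{ exceed }x)=o(\pi_n),\tag{19}$$

$$\mathbb P(\Delta_L>x)\le C\pi_nL^{1-\beta\kappa}x^{-\kappa}+o(\pi_n).\tag{20}$$

Eq. (18) is Lemma 3, and Eq. (20) follows from Eq. (7) with large $r$. For Eq. (19), consider

$$\Big(\sum_jZ_j-x\Big)_+-\sum_j(Z_j-x)_+ .$$

This variable is non-negative, and it is at least $x$ on the event in question. Its mean is $o(\pi_n)$, because the second formula of Lemma 3 is linear in $m$.

Let $j^*$ be the first index that maximises $Z_j$, and put $s_n=j^*/J$ and $x_n=Z_{j^*}$. Define

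$$\Omega=\Big\{\sum_{j\ne j^*}Z_j\le1/J,\quad\Delta_J\le J^{-(\beta\kappa-1)/(2\kappa)}\Big\}.$$

By Eqs. (19) and (20), $\lim_J\limsup_n\pi_n^{-1}\mathbb P(\Omega^c)=0$.

Take any sequence of pasts in $\Omega$ with $n,J\to\infty$ and $(s_n,x_n)\to(s,x)\in(0,\infty)^2$. Only block $j^*$ contributes to the forcing in the limit, and (K) gives

$$n^{-2}F_{\lceil nv\rceil}\to Kx\,(s+v)^{-\beta}\qquad(0<v\le1).$$

By Lemma 5, $\mathbb P(\tau>n\mid\mathcal F_0)$ then converges to

$$\Psi(s,x)=\exp\Big(-\frac{\sqrt a\,\mu|S|}{\sqrt{Kx}}\int_0^1(s+v)^{\beta/2}dv\Big).$$

Let $\mathcal B_L=[1/L,L]^2$. By compactness, $\mathbb P(\tau>n\mid\mathcal F_0)-\Psi(s_n,x_n)\to0$ uniformly on $\Omega\cap\{(s_n,x_n)\in\mathcal B_L\}$ as $n,J\to\infty$. Eqs. (18) and (19) now show that the upper and lower limits in $n$ of

$$\pi_n^{-1}\,\mathbb P\big(\tau>n,\ (s_n,x_n)\in\mathcal B_L\big)$$

both converge, as $J\to\infty$, to

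$$\Lambda a^\kappa\iint_{\mathcal B_L}\Psi(s,x)\,\kappa x^{-\kappa-1}\,dx\,ds.\tag{21}$$

It remains to treat $(s_n,x_n)\notin\mathcal B_L$. By Lemma 4 we may assume $D_n>\varepsilon$, at a cost of $(C\varepsilon+o(1))\pi_n$. On $\Omega$, for large $J$ and $n$, block $j^*$ then contributes more than $\varepsilon/2$ to $D_n$. Hence $x_n>c\varepsilon$, which exceeds $1/L$ for large $L$. Three cases remain, and we bound their probabilities up to $o(\pi_n)$.

* If $s_n>L$, then $\Delta_{L-1}>\varepsilon/2$, and Eq. (20) gives $C\varepsilon^{-\kappa}L^{1-\beta\kappa}\pi_n$.
* If $s_n<1/L$, then Eq. (18), summed over at most $J/L$ blocks, gives $C\varepsilon^{-\kappa}L^{-1}\pi_n$.
* If $s_n\le L$ and $x_n>L$, then Eq. (18) gives $CL^{1-\kappa}\pi_n$.

Let $n$, $J$ and $L$ tend to infinity in this order, and then let $\varepsilon\to0$. We find that $\pi_n^{-1}\mathbb P(\tau>n)$ converges to the integral (21) taken over $(0,\infty)^2$. The identity

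$$\int_0^\infty e^{-\lambda/\sqrt x}\,\kappa x^{-\kappa-1}dx=\Gamma(2\kappa+1)\,\lambda^{-2\kappa}$$

shows that this limit is $\mathcal A(\mu|S|)^{-2\kappa}$. It is finite because $\beta\kappa>1$.

Finally, stationarity gives

$$\mathbb P(z_0\in S)\,\mathcal D_S(n)=\mathbb P(\tau>n)-\mathbb P(\tau>n+1).\tag{22}$$

The left side is non-increasing in $n$. By the monotone density theorem [18], a non-increasing sequence whose tail sums are asymptotic to $Cn^{1-\gamma}$ is asymptotic to $(\gamma-1)Cn^{-\gamma}$. This proves the formula for $\mathcal D_S$. ∎

## 5 Thresholds, short memory and uniform memory

This section proves the three parts of Theorem 2.

### 5.1 Thresholds

For $S=\{z:z^2>y\}$ we have $p_t\ge\mathbb P(a\xi>y)=c>0$, so $\mathcal D_S(n)\le(1-c)^n$.

Each $X_t$ is an increasing function of the independent variables $\xi_s$. Decreasing events in independent variables are positively correlated, by Harris's inequality [19]. Hence $\mathbb P(\tau>n)\ge\mathbb P(X_0\le y)^n$, and $\mathbb P(X_0\le y)>0$. By Eq. (22), $\mathcal D_S(n)\ge c\,\mathbb P(\tau>n)$. This proves (i).

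### 5.2 Short memory

For $q_m\le1$ we have $k_{j+1}\le\varrho k_j$, with $\varrho=e^{-1/T_m}$. Put $N_t=\sum_{j\ge1}(F_j^t-a)$. Then

$$(1-\varrho)N_t\le\sigma_{t+1}^2-a\le N_t,\qquad N_{t+1}=N_t-(\sigma_{t+1}^2-a)+bX_{t+1}.$$

In particular $\mathbb EN_0<\infty$. With $\delta=(1-b)(1-\varrho)$ and any $L>0$,

$$\mathbb E\big[(L+N_{t+1})\mathbf 1_{\{z_{t+1}\notin S\}}\mid\mathcal F_t\big]\le L(1-p_{t+1})+(1-\delta)N_t+ab.$$

If $N_t>2ab/\delta$, the right side is at most $L+(1-\delta/2)N_t$. Otherwise $p_{t+1}\ge c$ by Eq. (13), and the choice $L=2ab/c$ makes the right side at most $L(1-c/2)+(1-\delta)N_t$. In both cases it is at most $\lambda(L+N_t)$, for a fixed $\lambda<1$.

Thus $\mathbb P(\tau>n)\le C\lambda^n$, and Eq. (22) gives the same type of bound for $\mathcal D_S(n)$. The lower bound follows from $p_t\le1-c$. This proves (ii).

### 5.3 Uniform memory

The sequence $M_t=t\sigma_{t+1}^2$ is increasing, with $M_1=a(1+b\xi_1)$ and $M_{t+1}=M_t(1+b\xi_{t+1}/t)+a$. Therefore

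$$M_n=M_1\Pi_{1,n}+a\sum_{s=2}^n\Pi_{s,n},\qquad\Pi_{s,n}=\prod_{t=s}^{n-1}\Big(1+\frac{b\xi_{t+1}}t\Big).$$

*Upper bound.* Fix $0<\alpha<1/2$, and set $t_*=(3-b)\ln n$ and $p=\alpha t_*/b$. Maximising $(1+bx/t)^pe^{-\alpha x}$ over $x\ge0$ gives

$$\mathbb E(1+b\xi/t)^p\le(1-2\alpha)^{-1/2}\,e^{p\,\phi(t/t_*)},$$

where $\phi(v)=v-1-\ln v$ for $v\le1$ and $\phi(v)=0$ for $v>1$. As $\phi$ is non-increasing, $\sum_{t\ge1}\phi(t/t_*)\le t_*/2$. We use this bound for $t\le4bp$. For $t>4bp$ we use

$$\mathbb E(1+b\xi/t)^p\le(1-2bp/t)^{-1/2}\le\exp(bp/t+Cp^2/t^2).$$

It follows that $\|\Pi_{s,n}\|_p\le C_\alpha e^{t_*/2}n^b$ for all $s$, and $\|\Pi_{s,n}\|_p\le C(n/s)^b$ for $s>4bp$. Since $\|M_1\|_p\le Cp$,

$$\|M_n\|_p\le C_\alpha\big(p\,e^{t_*/2}n^b+n\big)=n^{(3+b)/2+o(1)}.$$

Markov's inequality gives

$$\ln\mathbb P(M_n>n^{3-\varepsilon})\le-\frac{\alpha(3-b)}b\Big(\frac{3-b}2-\varepsilon-o(1)\Big)(\ln n)^2.$$

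If $M_n\le n^{3-\varepsilon}$, then $\sigma_t^2\le Cn^{2-\varepsilon}$ for $n/2<t\le n$. By Eqs. (13) and (14), this event contributes at most $\exp(-cn^{\varepsilon/2})$ to $\mathbb P(\tau>n)$. Letting $\varepsilon\to0$ and $\alpha\to1/2$ gives the upper bound.

*Lower bound.* Let $m=\lceil(3-b+2\varepsilon)\ln n\rceil$, and choose $x_0$ with $ax_0>\sup_{z\in S}z^2$. The event

$$H=\{\xi_{t+1}\ge x_0+(m-t)/b\ \text{ for }0\le t<m\}$$

has probability $\exp\big(-m^2/(4b)+O(m\ln m)\big)$. On $H$ we have $\tau>m$ and $M_m\ge a\,m^m/m!=e^{m+o(m)}$.

The variable $\ln(1+b\xi/t)$ has mean $b/t+O(t^{-2})$ and variance $O(t^{-2})$. By Kolmogorov's maximal inequality, the event

$$H'=\{\Pi_{m,t}\ge\tfrac12(t/m)^b\ \text{ for all }t\ge m\}$$

has probability tending to one. It is independent of $H$.

On $H\cap H'$, for large $n$ and $m\le t<n$, we have $\sigma_{t+1}^2\ge n^{3-b+\varepsilon}t^{b-1}\ge n^{2+\varepsilon}$. By Eq. (13),

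$$\mathbb P(H',\ \tau\le n\mid H)\le\sum_{m<t\le n}\mathbb P\big(z_t\in S,\ \sigma_t^2\ge n^{2+\varepsilon}\mid H\big)\le|S|\,n^{-\varepsilon/2}.$$

Hence $\mathbb P(\tau>n)\ge(1-o(1))\,\mathbb P(H)$. Letting $\varepsilon\to0$ proves (iii). ∎

## 6 Final remarks

For Gaussian noise and $0<b<1$, the effect of memory on first passage to a bounded window is not monotone. The tail is exponential for $q_m\le1$ and a power law for $1<q_m<2$. For uniform memory started with an empty past, it is again lighter than every power.

Theorem 1 can be written in the indices of Ref. [2]. Let $q$ be the index of the $q$-Gaussian with the same tail index as the process, so that $\kappa=(3-q)/(2q-2)$. This does not assume that the stationary law is $q$-Gaussian. Writing $\gamma=1/(\nu-1)$, we obtain

$$\nu=1+\frac{2\,(q-1)(q_m-1)}{(3-q)(2q_m-1)}\qquad(1<q_m<2).$$

This one value governs all of $S_1,\dots,S_4$, whereas $S_5$ has an exponential tail. The near-exponential decay reported for $S_2,S_3,S_4$ in the simulations therefore cannot persist at long times. Since $\gamma>3$, the power tail is steep and may be hard to see in a finite sample.

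The SP500 calibration of Ref. [2] is $q=1.465$ and $q_m=1.6875$. If this fitted $q$ is taken as an estimate of the tail index, then $\gamma\approx5.7$ and $\nu\approx1.18$. The values of $\nu$ fitted there to the SP500 data are $1.17$, $1.21$, $1.43$ and $2.03$ for the four bounded regions. We have proved no rate of convergence, so the agreement with the first two is only suggestive. Theorem 1 does show that the spread of these values cannot be an asymptotic property of the model.

The cases $b=1$ and $2\le q_m<\infty$, and non-Gaussian noise, are not treated here.
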